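# On Achieving Equalized Coverage and Equalized Set Size Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Coverage and Equalized Set Size are the main group-fairness criteria in conformal prediction. Gao et al. (2026a) proved that thresholding a fixed score generally cannot deliver both. We show that other calibration procedures can, and we determine the cost. First, for any finite family of overlapping groups, we construct randomized prediction sets with coverage exactly $1-\alpha$ and exactly the same expected size in every group, for every distribution and every sample size. Second, we bound their size when a classifier beats random guessing in each intersection of the groups. With $L$ labels, $K$ disjoint groups of comparable mass and $n$ calibration points, the common size exceeds that of the hardest group by $O(L\sqrt{K\log K/n})$. An analogous oracle inequality holds for overlapping groups, even when intersections far outnumber observations. Third, we prove that this rate is minimax optimal. The main tool is a bootstrap with complex weights that inverts an unknown matrix without bias, up to a scalar close to one.

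## 1 Introduction

Conformal prediction (CP) turns a classifier and $n$ calibration examples into a set $\hat C(X)$ that contains a new label $Y$ with probability $1-\alpha$ (Vovk et al., 2005). With randomized tie-breaking this probability is exact, whatever the distribution and the sample size. Fairness raises two further demands. *Equalized Coverage* asks for the same reliability in every protected group. *Equalized Set Size* asks that every group receive equally large sets on average.

Gao et al. (2026a) showed that these demands conflict when each group is assigned a threshold on a fixed score. Their analysis concerns disjoint groups and known distributions, and they name finite-sample theory, richer groups and learned policies as open directions. The basic question remains: **can any useful procedure guarantee both criteria in the exact, distribution-free sense in which CP guarantees coverage?**

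Including each label with probability $1-\alpha$ meets both criteria but conveys nothing. Informative sets are harder to adjust. Padding small sets changes coverage, and recalibrating coverage changes size. A safety margin does not help, because both criteria are equalities. When groups overlap, every adjustment also affects other groups.

We answer the question affirmatively.

- We give a procedure that satisfies both criteria exactly on arbitrary overlapping groups, for every distribution and every $n$. It wraps any set predictor. Under a mild condition it changes that predictor only in proportion to its disparity plus a sampling error (Theorem 1).
- We compare the common size with that of the hardest group (Theorem 2) and with that of the best fair predictor (Theorem 3). A matching lower bound identifies the minimax price (Theorem 4).
- We extend the guarantee to the entire joint law of size and coverage, and give a polynomial-time variant (Propositions 1 and 2).

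Section 2 discusses earlier work, Section 3 presents the guarantee, and Section 4 studies its price. Section 5 states the limitations. All proofs are in the appendices.

## 2 Related Work

**Equalized Coverage** is due to Romano et al. (2020). Gibbs et al. (2025) obtain it exactly on overlapping groups, without constraining size. **Equalized Set Size** was proposed by Cresswell et al. (2025) on the basis of human experiments and studied further by Liu et al. (2026). Gao et al. (2026b) reduce size gaps while retaining group coverage, but do not guarantee parity. Cohen et al. (2025) control demographic parity of set predictors up to an $n^{-1/2}$ error, without a coverage guarantee. Chzhen and Schreuder (2022) obtain exact demographic parity in regression, where the constraint involves no labels. Finite-sample fair classification (Hou and Zhang, 2024) allows a positive tolerance, and conformal control of several risks (Angelopoulos, 2026; Bai and Ramdas, 2026) gives inequalities. We know of no earlier informative procedure that guarantees both equalities.

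For a *known* distribution, matching two error rates by randomly degrading the easier group is an idea of Hardt et al. (2016); see also Pleiss et al. (2017). Our contribution is exactness from a finite sample at the optimal rate.

Several ingredients have precedents. Complex randomization was used to remove bias by Stefanski (1989) and to cancel unwanted monomials by Ganguly (2004). Dereziński and Mahoney (2019) correct the bias of matrix inverses with determinants. We also use the trace method of Ahlswede and Winter (2002), an $L_1$ sampling bound in the spirit of Talagrand (1990), and the Lagrangian game of Agarwal et al. (2018). The lower bound is related to the constrained risk inequality of Brown and Low (1996).

## 3 Exact Joint Fairness from a Finite Sample

### 3.1 Set Predictors and Groups

Let $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$. Fix $\alpha\in(0,1)$ and put $a=\min\{\alpha,1-\alpha\}$. The calibration points and the test point $Z=(X,Y)$ are i.i.d. from $P$. Throughout, $C$ denotes absolute constants.

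The groups $G_1,\dots,G_K\subseteq\mathcal X$ may overlap, and we add $G_0=\mathcal X$. Let $\mathcal F$ be the span of their indicators, with basis $\Phi:\mathcal X\to\mathbb R^d$. A *cell* is a level set of $\Phi$, that is, a pattern of memberships.

A *rule* $\phi:\mathcal X\times\mathcal Y\to[0,1]$ gives the probability of including each label. Its expected size at $x$ is $|\phi|(x)=\sum_y\phi(x,y)$. The *trivial rule* is $\phi\equiv1-\alpha$. A *procedure* maps the calibration sample to a rule $\hat\phi$, from which $\hat C(X)$ is drawn.

**Definition 1.** A procedure is *exactly fair* if for every $P$ there is a number $\lambda(P)$ such that, for all $g$ with $P(G_g)>0$,
$$\mathbb P\{Y\in\hat C(X)\mid X\in G_g\}=1-\alpha,\qquad \mathbb E\big[|\hat C(X)|\mid X\in G_g\big]=\lambda(P).$$

As usual in CP, these quantities average over the calibration sample. Equivalently,
$$\mathbb E\big[\Phi(X)\{\hat\phi(X,Y)-(1-\alpha)\}\big]=0,\qquad \mathbb E\big[\Phi(X)\{|\hat\phi|(X)-\lambda(P)\}\big]=0.\tag{1}$$

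For a bounded function $e(z)$, let $\|e\|_P=\sup\{\mathbb E[f(X)e(Z)]:f\in\mathcal F,\ \mathbb E|f|\le1\}$. The *disparity* of a rule at nominal size $\lambda$ is
$$\delta(\phi,\lambda)=\|\phi-(1-\alpha)\|_P+\big\|(|\phi|-\lambda)/L\big\|_P .$$
For a partition, $\|e\|_P=\max_g|\mathbb E[e\mid G_g]|$. In general, $\|e\|_P$ is at most the corresponding maximum over cells.

### 3.2 The Repair Theorem

Fix a classifier $\hat y:\mathcal X\to\mathcal Y$ and parameters $B\ge2$ and $\gamma\in(0,1)$. The next assumption is used only for efficiency.

**Assumption 1.** The distribution belongs to the class $\mathcal P(B,\gamma)$ defined by two conditions:

1. $f(x)^2\le B\,\mathbb Ef(X)^2$ for all $f\in\mathcal F$ and $x\in\mathcal X$;
2. $\mathbb P\{Y=\hat y(X)\mid\Phi(X)\}\ge1/L+\gamma$ almost surely.

The parameter $B$ is an effective number of groups. For a partition with masses $p_g$ one can take $B=1/\min_gp_g$. For $K$ independent binary attributes with probabilities in $[p,1-p]$ one can take $B=1+K/p$, although there are $2^K$ cells. Write
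$$\varepsilon_n=\sqrt{B\log B/n}.$$

**Theorem 1 (Exact repair).** There are absolute constants $C_0,C_1$ with the following property. Given $n,B,\gamma$, any rule $\phi_0$ and any $\lambda_0\in[0,L]$, there is a procedure such that:

**(i)** It is exactly fair.

**(ii)** If $P\in\mathcal P(B,\gamma)$ and
$$n\ge C_0\gamma^{-3}B\log^2(2n),\tag{2}$$
then
$$\max\Big\{\mathbb E\|\hat\phi-\phi_0\|_\infty,\ \frac{|\lambda(P)-\lambda_0|}{L}\Big\}\le\frac{C_1}{a\gamma}\big\{\delta(\phi_0,\lambda_0)+\varepsilon_n\big\}.\tag{3}$$

Part (i) holds even if $B$ and $\gamma$ are wrong. For fixed $\alpha$ and $\gamma$, both terms in (3) are necessary. Equation (1) gives $\delta(\phi_0,\lambda_0)\le2\mathbb E\|\hat\phi-\phi_0\|_\infty+|\lambda(P)-\lambda_0|/L$, and the proof of Theorem 4 shows that $\varepsilon_n$ cannot be improved.

**Take-away.** Approximate fairness can be upgraded to exact, distribution-free fairness with a sample nearly linear in the effective number of groups.

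### 3.3 Solving an Unknown Linear System without Bias

Define
$$s_1(x,y)=\mathbf 1\{y=\hat y(x)\}-1/L,\qquad s_2(x,y)=1.$$
Adding $h(x)s_2$ to a rule changes its size. Adding $h(x)s_1$ changes coverage and preserves size. If $P$ were known, we could enforce (1) by inverting the matrices $\mathbb E[s_j\Phi\Phi^\top]$. On a finite sample space, however, every statistic has a mean that is polynomial in $P$, so an inverse has no unbiased estimator.

Shrinking a fair rule toward the trivial rule preserves fairness. It therefore suffices to estimate the inverse up to a scalar. That scalar should be close to one. The estimates must also be bounded on every sample, since the output has to be a probability.

**Lemma 1 (Bounded unbiased inversion).** Let $M(z)=s(z)v(x)v(x)^\top$, where $|s|\le1$ and $v:\mathcal X\to\mathbb R^d$ satisfies $|v|^2\le R$. Let $\kappa\ge1$, $\eta\in(0,1)$, $k=\lceil2\log(8d/\eta)\rceil$ and $m\ge C\kappa Rk$. There are statistics $t\in\mathbb R$ and $U\in\mathbb R^{d\times d}$ of $m$ observations such that:

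**(a)** $\mathbb E[M]\,\mathbb E[U]=\mathbb E[t]\,I$ for every $P$;

**(b)** $-\eta\le t\le1$ and $\|U\|\le4k$ on every sample;

**(c)** $\mathbb Et\ge1-3\eta$ whenever $\|\mathbb EM-I\|\le1/16$ and $\mathbb Evv^\top\preceq\kappa I$.

Our procedure measures the disparity of $\phi_0$ and shrinks $\phi_0$ enough to leave room for a correction. Successive blocks of data reduce the remaining bias geometrically, and Lemma 1 then removes it. The resulting rule is displayed in (9).

## 4 The Price of Joint Fairness

### 4.1 Upper Bounds on the Common Size

We start with the setting of Gao et al. (2026a). The groups partition $\mathcal X$, and a score $S(x,y)$ is given. Let $q_g$ be the $(1-\alpha)$-quantile of $S(X,Y)$ in group $g$. Let $\lambda_g$ be the expected size of $\{y:S(X,y)\le q_g\}$ in that group.

**Theorem 2 (The hardest group sets the size).** There is an exactly fair procedure such that, under (2), every $P\in\mathcal P(B,\gamma)$ with continuous group-wise score distributions satisfies
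$$\lambda(P)\le\max_g\lambda_g+\frac{CL}{a\gamma}\sqrt{\frac{B\log B}{n}}.$$

**Take-away.** Size parity can be added to exact group coverage at a vanishing cost to the hardest group. No density or slope conditions are needed.

For overlapping groups we compete with all measurable rules. Define
$$\lambda^*(P)=\inf\{\lambda:\delta(\phi,\lambda)=0\text{ for some rule }\phi\}.$$
Every exactly fair procedure has $\lambda(P)\ge\lambda^*(P)$, because $\mathbb E\hat\phi$ has zero disparity. Given a fixed probability model $\hat p(y\mid x)$, let
$$\varepsilon_{\rm mod}=\operatorname*{ess\,sup}\ \mathbb E\big[\mathrm{TV}\{\hat p(\cdot\mid X),P(\cdot\mid X)\}\mid\Phi(X)\big].$$

**Theorem 3 (Oracle inequality for overlapping groups).** There is an exactly fair procedure such that, under (2), every $P\in\mathcal P(B,\gamma)$ satisfies
$$\lambda(P)\le\lambda^*(P)+\frac{CL}{a\gamma}\Big(\varepsilon_{\rm mod}+\sqrt{\frac{B\log(2n)}{n}}\Big).$$

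**Take-away.** An accurate model gives nearly the smallest fair sets. An inaccurate model costs size but leaves both guarantees intact.

### 4.2 A Matching Lower Bound

**Theorem 4 (Minimax price).** Let $K\ge2$, $1-\alpha\ge1/L+2\gamma$ and $n\ge9\gamma^{-2}K\log K$. There are a partition into $K$ groups, a classifier and a score with the following property. For every exactly fair procedure, some $P\in\mathcal P(2K,\gamma)$ with continuous group-wise score distributions satisfies
$$\lambda(P)\ge\max_g\lambda_g+\frac{(1-\alpha)L}{20}\sqrt{\frac{K\log K}{n}}.$$

**Take-away.** For fixed $\alpha$ and $\gamma$, and under (2) with $B=2K$, the minimax excess size has order $L\sqrt{K\log K/n}$.

### 4.3 Distributional Parity and Computation

Equal means still allow singleton frequencies, or coverage given size, to differ between groups. These can be equalized too. Let $\pi_0(\cdot\mid x)$ be a distribution over sets $\mathcal C$. Let $\nu$ be a law on the possible values of $(|\mathcal C|,\mathbf 1\{Y\in\mathcal C\})$, with coverage $1-\alpha$. The disparity is now
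$$\delta=\sum_{j,b}\big\|\pi_0(|\mathcal C|=j,\ \mathbf 1\{y\in\mathcal C\}=b\mid x)-\nu(j,b)\big\|_P .$$

**Proposition 1 (Equalizing the joint law).** There is an exactly fair procedure $\hat\pi$ under which $(|\hat C(X)|,\mathbf 1\{Y\in\hat C(X)\})$ has the same law in all groups of positive mass, for every $P$. The bound of Theorem 1(ii) holds for $\mathbb E\sup_x\mathrm{TV}\{\hat\pi(\cdot\mid x),\pi_0(\cdot\mid x)\}$, with $C_0$ and $C_1$ replaced by $L^C$.

The statistics in Lemma 1 are averages that we do not know how to compute efficiently. They can be avoided at a polynomial cost.

**Proposition 2 (Polynomial time).** Let $\Phi$ consist of group indicators. An exactly fair variant of the procedure uses $\mathrm{poly}(n,K,L)$ arithmetic operations, linear programs and eigendecompositions of polynomial size. If also $\mathbb E\Phi\Phi^\top\succeq(d/B)I$, it satisfies Theorem 1(ii) with $C_0$ and $C_1$ replaced by $(B/\gamma)^C$.

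## 5 Conclusion

Outside the family of fixed-score thresholds, Equalized Coverage and Equalized Set Size can be guaranteed together, exactly and on overlapping groups. Heterogeneity still has a cost, since easier groups must receive sets as large as the hardest group needs. The additional cost of not knowing the distribution vanishes at the rate determined above. Whether enlarging those sets is desirable depends on the application.

Our results are theoretical, and the constants are not optimized. They require i.i.d. data, finitely many labels and randomized sets. It remains open whether the optimal dependence on $B$ is attainable in polynomial time.

## Appendix A: Technical Tools

We write $\|\cdot\|$ for the operator norm, $P_m$ for an empirical mean and $\mathrm{clip}$ for projection onto $[0,1]$. Besides standard scalar inequalities, we use the following results.

- **Matrix Bernstein** (Tropp, 2012). For i.i.d. Hermitian $d\times d$ matrices with $\|M\|\le R$ and $\|\mathbb EM^2\|\le V$, we have $\mathbb P\{\|P_mM-\mathbb EM\|>u\}\le2d\exp\{-mu^2/(C(V+Ru))\}$.
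- **Talagrand's inequality** (Boucheron et al., 2013). For a class of functions bounded by $B$ and with variances at most $B$, the supremum of $|P_m-P|$ is at most twice its mean plus $C(\sqrt{Bu/m}+Bu/m)$, with probability at least $1-e^{-u}$.
- **Weyl–Horn** (Bhatia, 1997). If $\Theta$ has singular values $\sigma_j$, then $\prod_j(1+\mu_j)\le\prod_j(1+\sigma_j^k)$, where the $\mu_j$ are either the singular values or the moduli of the eigenvalues of $\Theta^k$.
- **Golden–Thompson** (Bhatia, 1997). For Hermitian $H,H'$, we have $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$.

### A.1 Proof of Lemma 1

**Construction.** Let $(A_i,W_i)$ be i.i.d. auxiliary weights. With probability $1/2$ the pair is $(2,0)$. Otherwise it is $(0,4e^{\mathrm i\theta})$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Write $\mathbb E_*$ for expectation over the weights.

We have $\mathbb Ee^{\mathrm i\theta}=1/2$ and $\mathbb Ee^{\mathrm ij\theta}=0$ for $j\ge2$. Hence every $F$ that is polynomial in its second argument satisfies
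$$\mathbb E_*[W_iF(A_i,W_i)]=F(0,0).\tag{4}$$
Also $\mathbb E_*A_i=\mathbb E_*W_i=1$. With $M_i=M(z_i)$ and $v_i=v(x_i)$, put
$$M_A=\tfrac1m\sum A_iM_i,\quad V_A=\tfrac1m\sum A_iv_iv_i^\top,\quad M_W=\tfrac1m\sum W_iM_i,\quad w=\tfrac1m\sum W_i.$$
Let $\chi=\mathbf 1\{\|I-M_A\|\le1/8,\ V_A\preceq2\kappa I\}$ and $\Theta=I-M_W$. Define
$$D=\det(I-\Theta^k),\qquad Q=(I+\Theta+\dots+\Theta^{k-1})\operatorname{adj}(I-\Theta^k).$$
These are polynomials in the $W_i$, and $M_WQ=DI$. Set
$$t=\frac{\mathbb E_*[\chi D]}{1+\eta},\qquad U=\frac{\mathbb E_*[\chi wQ]}{1+\eta}.$$
Both are real, by symmetry under complex conjugation.

**Part (a).** Form the same quantities from $m+1$ points, keeping the factor $1/m$. Then
$$\sum_{i=1}^{m+1}W_i\,\chi\,(M_iwQ-DI)=m\chi w\,(M_WQ-DI)=0.$$
Apply (4) to the $i$th term. Setting $(A_i,W_i)=(0,0)$ deletes point $i$, so
$$\sum_{i=1}^{m+1}\{M_iU(z_{-i})-t(z_{-i})I\}=0.$$
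Taking expectations over i.i.d. points proves (a).

**Reduction of (b).** Fix any $m$ points. Let $\sigma_j$ be the singular values of $\Theta$, and put $\Pi=\prod_j(1+\sigma_j^k)$. The norm of an adjugate is the product of the $d-1$ largest singular values. Weyl–Horn therefore gives $|D-1|\le\Pi-1$ and $\|\operatorname{adj}(I-\Theta^k)\|\le\Pi$. Hence $\|Q\|\le k\Pi^2$. We claim that
$$\mathbb E_*[\chi(\Pi^2-1)]\le\eta.\tag{5}$$
Since $|w|\le4$, this implies $\|U\|\le4k$ and $|(1+\eta)t-\mathbb E_*\chi|\le\eta$, which prove (b).

**Proof of (5).** Let $\mathcal H(\Theta)=\begin{pmatrix}0&\Theta\\ \Theta^*&0\end{pmatrix}$, whose eigenvalues are $\pm\sigma_j$. The function $\log(1+\sigma^k)$ is increasing and $k$-Lipschitz, so it is at most $2^{-k}+k(\sigma-\frac12)_+$. Thus
$$\Pi^2\le e^{2d2^{-k}}\det\big(I+e^{2k(\mathcal H(\Theta)-I/2)}\big).$$
Define $\Xi=\sum_i\Xi_i$, where
$$\Xi_i=\frac1m\,\Omega_i\otimes v_iv_i^\top,\qquad \Omega_i=\begin{pmatrix}-A_i/(16\kappa)&s(z_i)(A_i-W_i)\\ s(z_i)(A_i-\overline{W_i})&-A_i/(16\kappa)\end{pmatrix}.$$
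Then $\mathcal H(\Theta)=\mathcal H(I-M_A)+\Xi+I_2\otimes V_A/(16\kappa)$. On $\{\chi=1\}$ this is at most $\Xi+I/4$. By monotonicity of eigenvalues,
$$\chi(\Pi^2-1)\le e^{2d2^{-k}}\det\big(I+e^{-k/2}e^{2k\Xi}\big)-1.\tag{6}$$
This also holds when $\chi=0$, because the right side is nonnegative.

For a Hermitian $H$, let $H^{[r]}$ be the derivative at $u=0$ of the exterior power $\wedge^r(I+uH)$. The map $H\mapsto H^{[r]}$ is linear and order-preserving. The eigenvalues of $H^{[r]}$ are the sums of $r$ eigenvalues of $H$ with distinct indices. Consequently,
$$\det\big(I+e^{-k/2}e^{2k\Xi}\big)=\sum_{r=0}^{2d}e^{-kr/2}\operatorname{tr}\exp\Big(2k\sum_i\Xi_i^{[r]}\Big).$$

Fix $r$ and put $\Psi_i=(I_2\otimes v_iv_i^\top)^{[r]}/m\succeq0$. Then $\mathbb E_*\Xi_i^{[r]}=-\Psi_i/(16\kappa)$. The matrix $\Xi_i$ has rank at most two, and $\|\Omega_i\|\le4$. Working in an eigenbasis of $\Xi_i$ gives
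$$\|\Xi_i^{[r]}\|\le\frac{8R}m,\qquad(\Xi_i^{[r]})^2\preceq\frac{8R}m\,|\Xi_i|^{[r]}\preceq\frac{32R}m\Psi_i .$$
Use $e^u\le1+u+u^2$ for $|u|\le1$. If $m\ge1024\kappa Rk$, then
$$\mathbb E_*e^{2k\Xi_i^{[r]}}\preceq I-\frac k{8\kappa}\Psi_i+\frac{128k^2R}m\Psi_i\preceq I.$$
Applying Golden–Thompson once for each $i$ bounds the expected trace by $\binom{2d}r$. The expected determinant is therefore at most $(1+e^{-k/2})^{2d}$. So the right side of (6) has mean at most $\exp(4de^{-k/2})-1\le e^{\eta/2}-1\le\eta$.

**Part (c).** The matrices $A_iM_i$ and $A_iv_iv_i^\top$ have norm at most $2R$ and second moment at most $2\kappa RI$. Matrix Bernstein gives $\mathbb P\{\chi=0\}\le\eta$. Thus $\mathbb Et\ge(1-2\eta)/(1+\eta)\ge1-3\eta$. ∎

### A.2 Uniform Deviations

**Lemma 2.** Suppose the first condition of Assumption 1 holds. Then $d\le B$, and $\|f\|_\infty\le B\,\mathbb E|f|$ on $\mathcal F$. Let $|e|\le1$, let $\rho(u)$ be $u$ or $|u|$, and put
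$$\mathrm{Dev}=\sup_{f\in\mathcal F,\ \mathbb E|f|\le1}|(P_m-P)(e\,\rho(f))|.$$
If $m\ge B\log B$, then $\mathbb E\,\mathrm{Dev}\le C\sqrt{B\log B/m}$. If $m\ge B\log(B/\eta)$, then $\mathrm{Dev}\le C\sqrt{B\log(B/\eta)/m}$ with probability at least $1-\eta$.

*Proof.* The sup-norm bound follows from $\|f\|_\infty^2\le B\,\mathbb Ef^2\le B\|f\|_\infty\mathbb E|f|$.

Let $\Sigma=\mathbb E\Phi\Phi^\top$ and $\mathsf k(x,x')=\Phi(x)^\top\Sigma^{-1}\Phi(x')$. Then $|\mathsf k|\le B$ and $\mathbb E\,\mathsf k(x,X)^2=\mathsf k(x,x)\le B$. Also $d=\mathbb E\,\mathsf k(X,X)\le B$.

Symmetrization and contraction give $\mathbb E\,\mathrm{Dev}\le4\,\mathbb E\sup_f|\frac1m\sum_i\epsilon_if(X_i)|$, with independent signs $\epsilon_i$. The inner average equals $\int f\Upsilon\,dP$, where $\Upsilon(x)=\frac1m\sum_i\epsilon_i\mathsf k(x,X_i)$.

Take $q=2+\log B$, with conjugate exponent $q'$. Then $\|f\|_{L_{q'}(P)}\le B^{1/q}\le C$. For each $x$, Bernstein's inequality gives $(\mathbb E|\Upsilon(x)|^q)^{1/q}\le C(\sqrt{qB/m}+qB/m)$. Hölder's inequality and Fubini's theorem prove the bound on the mean. Talagrand's inequality gives the tail bound. ∎

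### A.3 A Bounded Correction with a Prescribed Effect

Assume (2), with $C_0$ large. From a *pilot* sample of $m_0=\lfloor n/4\rfloor$ points, compute
$$N(f)=P_{m_0}|f|,\qquad\hat H_j=P_{m_0}[s_j\Phi\Phi^\top],\qquad v_j=\hat H_j^{-1/2}\Phi\quad(j=1,2).$$
Put $R=2B/\gamma$ and $\kappa=2/\gamma$. Call the pilot *accepted* if $\hat H_j\succ0$ and $\sup_x|v_j(x)|^2\le R$ for both $j$, and $\|f\|_\infty\le2BN(f)$ on $\mathcal F$. These conditions do not involve $P$.

For an accepted pilot, $N$ is a norm and $d\le n$. The dual norm $\|\xi\|_*=\sup\{u^\top\xi:N(u^\top\Phi)\le1\}$ satisfies
$$\|\Phi(x)\|_*\le2B,\qquad|\hat H_j^{-1/2}\xi|\le\sqrt R\,\|\xi\|_*.\tag{7}$$
The second bound holds because $N(u^\top v_j)\le\sqrt R$ for unit vectors $u$.

Call an accepted pilot *good* if, for all $f\in\mathcal F$ and both $j$,
$$\big|N(f)-\mathbb E|f|\big|\le\tfrac\gamma{200}\mathbb E|f|,\qquad\|\mathbb E[s_jv_jv_j^\top]-I\|\le\tfrac1{16},\qquad\mathbb Ev_jv_j^\top\preceq\kappa I.$$

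If $P\in\mathcal P(B,\gamma)$, the pilot is good with probability at least $1-1/n$. Lemma 2 gives the conditions on $N$. For the others, note that $H_j=\mathbb E[s_j\Phi\Phi^\top]\succeq\gamma\Sigma$. Matrix Bernstein, with norm bound $B/\gamma$ and variance bound $B/\gamma^2$, gives $\|H_j^{-1/2}\hat H_jH_j^{-1/2}-I\|\le1/20$. This implies the remaining conditions.

**Lemma 3.** Fix an accepted pilot, $s\in\{s_1,s_2\}$ and $0<\eta\le1/n$. Put $\Gamma=5/\gamma$. From at most $C\gamma^{-3}B\log^2(2/\eta)$ fresh points one can construct a scalar $T$ and functions $h_\xi:\mathcal X\to\mathbb R$, indexed by $\xi\in\mathbb R^d$, such that:

**(a)** $\mathbb E[s(Z)\Phi(X)h_\xi(X)]=\mathbb E[T]\,\xi$ for every $P$ and $\xi$;

**(b)** $-\eta\le T\le1$ and $\|h_\xi\|_\infty\le\Gamma\|\xi\|_*$ on every sample;

**(c)** $\mathbb ET\ge1-4\eta$ if $P\in\mathcal P(B,\gamma)$ and the pilot is good.

*Proof.* **One round.** Take a block of $m=\lceil C\gamma^{-2}B\log(2/\eta)\rceil$ points, with $C$ large. For $\mathcal I\subseteq[m]$, define
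$$\Delta(\mathcal I)=\sup_{N(f)=1}\max\Big\{\Big|\frac1m\sum_{i\in \mathcal I}|f(x_i)|-1\Big|,\ \gamma-\frac1m\sum_{i\in \mathcal I}s(z_i)|f(x_i)|\Big\}.$$
Let $c_i=\mathrm{clip}\{2-32\Delta([m]\setminus i)/\gamma\}$, and let $\bar c$ be the average of the $c_i$. Deleting a point changes $\Delta$ by at most $2B/m$. Hence $|c_i-\bar c|\le128B/(\gamma m)\le\gamma/8$. Moreover, if some $c_i>0$, then $\Delta([m])\le\gamma/8$.

Let $b=b(\xi;x_1,\dots,x_m)\in\mathbb R^m$ be the vector of least Euclidean norm with
$$\frac1m\sum_ib_i\Phi(x_i)=\xi,\qquad\max_i|b_i|\le\frac{\|\xi\|_*}{1-\gamma/8}.$$
Put $b=0$ if no such vector exists. This choice uses no labels and is permutation-equivariant.

A solution exists when $\Delta([m])\le\gamma/8$. In that case, for every $u$,
$$u^\top\xi\le\|\xi\|_*N(u^\top\Phi)\le\frac{\|\xi\|_*}{1-\gamma/8}\,P_m|u^\top\Phi|,$$
and the right side is the support function of the compact convex set of attainable averages.

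Define the residual
$$\xi'=\frac1m\sum_ic_i\{\xi-s(z_i)b_i\Phi(x_i)\}.$$
If every $c_i$ is zero, then $\xi'=0$. Otherwise $\xi'=\frac1m\sum_i\{\bar c-c_is(z_i)\}b_i\Phi(x_i)$, and $|\bar c-c_is(z_i)|\le\gamma/8+1-s(z_i)$. For $N(f)=1$,
$$P_m[(1+\gamma/8-s)|f|]\le(1+\gamma/8)^2-7\gamma/8\le1-\gamma/2.$$
Therefore, on every block,
$$\|\xi'\|_*\le\frac{1-\gamma/2}{1-\gamma/8}\|\xi\|_*\le(1-3\gamma/8)\|\xi\|_* .$$

**Iteration.** Start with $T^{(0)}=1$, $h^{(0)}=0$ and $\xi^{(0)}=\xi$. Using a fresh block in each round, set
$$T^{(j+1)}=c_mT^{(j)},\qquad\xi^{(j+1)}=(\xi^{(j)})',$$
$$h^{(j+1)}(x)=c_m\big\{h^{(j)}(x)+b_m(\xi^{(j)};x_1,\dots,x_{m-1},x)\big\}.$$
We claim that
$$\mathbb E[s\Phi h^{(j)}]=\mathbb E[T^{(j)}]\xi-\mathbb E\xi^{(j)}.$$
This holds for $j=0$. The weight $c_m$ does not depend on $z_m$, so $z_m$ can stand in for the test point in the new term. The induction hypothesis gives
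$$\mathbb E[s\Phi h^{(j+1)}]=\mathbb E[T^{(j+1)}]\xi-\mathbb E\big[c_m\{\xi^{(j)}-s(z_m)b_m\Phi(x_m)\}\big].$$
By symmetry within the block, the last expectation is $\mathbb E\xi^{(j+1)}$.

With $k$ as in Lemma 1, stop after $J=\lceil\frac8{3\gamma}\log(4kR)\rceil$ rounds. Then $\|\xi^{(J)}\|_*\le\|\xi\|_*/(4kR)$. Summing a geometric series gives $\|h^{(J)}\|_\infty\le\frac87\cdot\frac8{3\gamma}\|\xi\|_*\le4\|\xi\|_*/\gamma$.

**Removing the residual.** Let $v$ and $\hat H$ be the pilot quantities for $s$. Apply Lemma 1 on further fresh data and put
$$T=t\,T^{(J)},\qquad h_\xi(x)=t\,h^{(J)}(x)+v(x)^\top U\hat H^{-1/2}\xi^{(J)}.$$
Since $\mathbb E[s\Phi v^\top]=\hat H^{1/2}\mathbb EM$, the second term contributes $\mathbb E[t]\,\mathbb E\xi^{(J)}$. This proves (a). By (7), that term is bounded by $4kR\|\xi^{(J)}\|_*\le\|\xi\|_*$, which proves (b).

For (c), a good pilot gives $\big|\mathbb E|f|-1\big|\le\gamma/199$ whenever $N(f)=1$. Also $\mathbb E[s|f|]\ge\gamma\,\mathbb E|f|$, because $|f|$ is constant on cells. By Lemma 2, each block has $\Delta([m])\le\gamma/64$ with probability at least $1-\eta/J$. On that event all its $c_i$ equal one. Hence $\mathbb ET\ge(1-\eta)(1-3\eta)$.

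Finally, $d$, $B$ and $1/\gamma$ are at most $n\le1/\eta$. So $k$ and $\gamma J$ are at most $C\log(2/\eta)$, which gives the stated sample size. ∎

## Appendix B: Proofs of the Main Results

### Proof of Theorem 1

If (2) fails or $n<2/a$, return the trivial rule. In the second case the right side of (3) exceeds one, so there is nothing to prove.

Otherwise put $\eta=1/n\le a/2$ and split the sample into four parts of size $m=\lfloor n/4\rfloor$. The first is the pilot. If it is not accepted, return the trivial rule. It suffices to prove (1) conditionally on the pilot, since the test point is independent of it and the conditional common sizes can be averaged.

Apply Lemma 3 with $s_1$ on the second part and with $s_2$ on the third. This gives $(T_1,h^1)$ and $(T_2,h^2)$.

**Measuring the disparity.** Let $\Lambda=2\Gamma/a$ and define
$$e_2(z)=\frac{|\phi_0|(x)-\lambda_0}L,\qquad e_1(z)=\phi_0(x,y)-(1-\alpha)-e_2(z).$$
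Then $|e_1|\le2$ and $|e_2|\le1$. For a set $\mathcal I$ of indices in the fourth part, put
$$r(\mathcal I)=\sum_{j=1}^2\Big\|\frac1m\sum_{i\in \mathcal I}e_j(z_i)\Phi(x_i)\Big\|_*,\qquad\omega(\mathcal I)=\sup_{N(f)\le1}\frac1m\sum_{i\in \mathcal I}|f(x_i)|,$$
$$c(\mathcal I)=\big(1-\Lambda r(\mathcal I)-(\omega(\mathcal I)-2)_+\big)_+ .$$
Write $r,\omega,c$ for the values at $\mathcal I=[m]$. Let $c_i=c([m]\setminus i)$, with average $\bar c$. By (7), $|c_i-c|\le\tau:=8\Lambda B/m$. Define
$$\xi_j=\frac1m\sum_ic_ie_j(z_i)\Phi(x_i).$$
Since $c_i$ is independent of $z_i$, we have $\mathbb E\xi_j=\mathbb E[\bar c]\,\mathbb E[e_j\Phi]$.

If some $c_i>0$, then $\omega\le4$, and so $\|\xi_1\|_*+\|\xi_2\|_*\le cr+12\tau$. If every $c_i$ is zero, this inequality is trivial. Also $\Lambda cr\le1-c\le1-\bar c+\tau$. With $\zeta=13\Lambda\tau$ and $\beta=1/(1+\zeta)$, every sample therefore satisfies
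$$\beta\Lambda(\|\xi_1\|_*+\|\xi_2\|_*)\le\beta(1-\bar c+\zeta)=1-\beta\bar c.\tag{8}$$

**The rule.** Put $p=\beta\bar c\,T_1T_2\in[-\eta,\beta\bar c]$ and define
$$\hat\phi=(1-p)(1-\alpha)+p\phi_0-\psi,\qquad\psi(x,y)=\beta\big\{T_2h^1_{\xi_1}(x)s_1(x,y)+T_1h^2_{\xi_2}(x)\big\}.\tag{9}$$
By (8), $|\psi|\le\frac a2(1-\beta\bar c)$. If $p\ge0$, the sum of the first two terms of $\hat\phi$ lies in $[(1-p)a,\,1-(1-p)a]$. If $p<0$, it lies in $[a/2,\,1-a/2]$. In both cases $\hat\phi$ takes values in $[0,1]$.

**Exactness.** Let $\bar p=\mathbb Ep=\beta\,\mathbb E\bar c\,\mathbb ET_1\,\mathbb ET_2$. Condition on $(\xi_1,\xi_2)$ and apply Lemma 3(a). Independence of the parts and the identity $\sum_ys_1(x,y)=0$ give
$$\mathbb E[\Phi\,\psi(X,Y)]=\bar p\,\mathbb E[(e_1+e_2)\Phi],\qquad\mathbb E\Big[\Phi\sum_y\psi(X,y)\Big]=L\bar p\,\mathbb E[e_2\Phi].$$
Substituting into (9) proves both identities in (1), with common size
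$$\bar p\lambda_0+(1-\bar p)(1-\alpha)L.$$
No assumption on $P$ was used.

**Efficiency.** We have $\|\hat\phi-\phi_0\|_\infty\le2(1-p)$, and the common size is within $L(1-\bar p)$ of $\lambda_0$. Assume $\Lambda\varepsilon_n\le1$, since (3) is otherwise trivial. For a good pilot,
$$1-\bar p\le\zeta+8\eta+\tau+\Lambda\,\mathbb Er+\mathbb E(\omega-2)_+ .$$
For such a pilot, $N(f)\le1$ implies $\mathbb E|f|\le2$. Lemma 2 then gives $\mathbb Er\le4\delta(\phi_0,\lambda_0)+C\varepsilon_n$ and $\mathbb E(\omega-2)_+\le C\varepsilon_n$. Also $\tau\le\zeta\le C(\Lambda\varepsilon_n)^2\le C\Lambda\varepsilon_n$. Pilots that are not good contribute at most $1/n$ to the left side of (3). Since $\Lambda=10/(a\gamma)$, this proves (3). ∎

For the next two proofs, put $\Lambda_1=C_1/(a\gamma)$. We learn $(\phi_0,\lambda_0)$ on half of the data and repair it on the other half. We take $C_0$ large enough for the proof above to apply to half the sample. The result is exactly fair, and
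$$\lambda(P)/L\le\mathbb E\big[\lambda_0/L+\Lambda_1\delta(\phi_0,\lambda_0)\big]+C\Lambda_1\varepsilon_n.\tag{10}$$

### Proof of Theorem 2

Consider the rules that equal $(1-\theta_g)\mathbf 1\{S\le t_g\}+\theta_g(1-\alpha)$ on $G_g$, where $\theta_g\in[0,1]$. One of them has zero disparity at
$$\lambda^\circ=\min\{\max_g\lambda_g,\ (1-\alpha)L\}.$$
If $\lambda^\circ=(1-\alpha)L$, take every $\theta_g=1$. Otherwise take $t_g=q_g$ and solve $(1-\theta_g)\lambda_g+\theta_g(1-\alpha)L=\lambda^\circ$.

Attach an independent uniform label $Y'$ to each observation. Within a group, the coverage of a threshold is the distribution function of $S(X,Y)$. Its size divided by $L$ is the distribution function of $S(X,Y')$. Define $\hat\delta$ by substituting the $2K$ empirical distribution functions into $\delta$, with an arbitrary choice for empty groups.

Every group has mass at least $1/B$. So, except with probability $Ke^{-n/(CB)}$, every group has at least $n/(8B)$ observations. The Dvoretzky–Kiefer–Wolfowitz inequality, a union bound and $K\le B$ give $\mathbb E\sup|\hat\delta-\delta|\le C\varepsilon_n$.

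Choose $(\phi_0,\lambda_0)$ to minimize $\lambda/L+\Lambda_1\hat\delta(\phi,\lambda)$ to within $1/n$. The expectation in (10) is then at most $\lambda^\circ/L+C\Lambda_1\varepsilon_n$. ∎

### Proof of Theorem 3

For the analysis we may assume $\varepsilon_{\rm mod}\le\gamma/2$, since the bound is otherwise trivial. Let
$$u(\phi,x)=\sum_y\hat p(y\mid x)\phi(x,y)-(1-\alpha).$$
Its mean on each cell is within $\varepsilon_{\rm mod}$ of the true coverage error on that cell.

**A comparator that is fair under the model.** Take any $(\phi^\circ,\lambda^\circ)$ with zero disparity. Let $o$ and $\hat s$ be the cell-wise means of $\sum_y\hat p(y\mid X)\phi^\circ(X,y)-\phi^\circ(X,Y)$ and of $\hat p(\hat y(X)\mid X)-1/L$. On null cells put $o=0$ and $\hat s=1$. Then $|o|\le\varepsilon_{\rm mod}$ and $\hat s\ge\gamma/2$.

With $\beta'=\{1+2\varepsilon_{\rm mod}/(a\gamma)\}^{-1}$, define
$$\phi'=(1-\beta')(1-\alpha)+\beta'\{\phi^\circ-(o/\hat s)s_1\},\qquad\lambda'=\beta'\lambda^\circ+(1-\beta')(1-\alpha)L.$$
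This is a rule, because $\beta'|o/\hat s|\le(1-\beta')a$. It satisfies
$$\mathbb E[\Phi\,u(\phi',X)]=0,\qquad\mathbb E[\Phi(|\phi'|-\lambda')]=0,\qquad\lambda'\le\lambda^\circ+2L\varepsilon_{\rm mod}/(a\gamma).$$

**Finitely many constraints.** Let $\hat\Sigma=P_m\Phi\Phi^\top$ be computed from $m=\lfloor n/4\rfloor$ covariates $x'_l$. By matrix Bernstein and Lemma 2, with probability at least $1-1/n$ we have $\hat\Sigma\succeq\Sigma/2$ and $P_m|f|\le2\mathbb E|f|$ on $\mathcal F$. The complementary event contributes at most $C\Lambda_1/n$ to (10), so we condition on this event. If $\hat\Sigma$ is singular, the procedure uses a pseudoinverse.

Put $\mathsf k_l(x)=\Phi(x_l')^\top\hat\Sigma^{-1}\Phi(x)$. Then $|\mathsf k_l|\le2B$ and $\mathbb E\mathsf k_l^2\le4B$. Every $f\in\mathcal F$ equals $\frac1m\sum_lf(x_l')\mathsf k_l$.

Let $F_j(\phi,\lambda,x)$ range over the $4m$ functions $\pm\mathsf k_l(x)u(\phi,x)$ and $\pm\mathsf k_l(x)(|\phi|(x)-\lambda)/L$. It follows that
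$$\delta(\phi,\lambda)\le\varepsilon_{\rm mod}+4\max_j\mathbb EF_j(\phi,\lambda,X),\qquad\mathbb EF_j(\phi',\lambda',X)=0.$$

**Learning.** Process $m$ fresh covariates $X_t$ in order. Write $F_{jt}=F_j(\phi_t,\lambda_t,X_t)$ and $\rho=\sqrt{\log(4m)/(Bm)}$. Let $w_{jt}\propto\exp(\rho\sum_{t'<t}F_{jt'})$ be probability weights, and set
$$\mathcal L_t(\phi,\lambda,x)=\lambda/L+4\Lambda_1\sum_jw_{jt}F_j(\phi,\lambda,x).$$
This is affine in $(\phi(x,\cdot),\lambda)$. Let $\phi_t$ minimize it pointwise in $x$. Update $\lambda_t/L\in[0,1]$ by projected online gradient descent with step $1/(\Lambda_1\sqrt{Bm})$.

The gradients have second moment at most $C\Lambda_1^2B$. Comparing with $(\phi',\lambda')$ gives
$$\mathbb E\sum_t\mathcal L_t(\phi_t,\lambda_t,X_t)\le m\lambda'/L+C\Lambda_1\sqrt{Bm}.$$
By (2), $\rho|F_{jt}|\le1$. The exponential-weights inequality therefore gives
$$\max_j\sum_tF_{jt}\le\sum_{t,j}w_{jt}F_{jt}+\frac{\log(4m)}\rho+\rho\sum_{t,j}w_{jt}F_{jt}^2 .$$
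The last two terms have total mean at most $5\sqrt{Bm\log(4m)}$. By the martingale Bernstein inequality and a union bound, replacing each $F_{jt}$ on the left by its conditional mean costs at most $C\sqrt{Bm\log(4m)}$ in expectation.

Let $(\phi_0,\lambda_0)$ be the average of the iterates. Since the $F_j$ are affine, these bounds combine to give
$$\mathbb E[\lambda_0/L+\Lambda_1\delta(\phi_0,\lambda_0)]\le\lambda'/L+\Lambda_1\varepsilon_{\rm mod}+C\Lambda_1\sqrt{B\log(2n)/n}.$$
Apply (10) and let $\lambda^\circ\downarrow\lambda^*(P)$. ∎

### Proof of Theorem 4

**The distributions.** Let $\mathcal X=[K]\times[0,1]$, $G_g=\{g\}\times[0,1]$, $\hat y\equiv1$ and $S((g,u),y)=\mathbf 1\{y\ne1\}+u$. Under $P_0$, the covariate is uniform and independent of $Y$. The label equals $1$ with probability $1-\alpha$ and is otherwise uniform on the remaining labels.

Put $\theta=\sqrt{K\log K/n}\le\gamma/3$ and $E_g=\{X\in G_g,\ Y\ne1\}$. For $1\le g,h<K$, allowing $g=h$, define
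$$dP_g\propto(1+\theta\mathbf 1_{E_g})\,dP_0,\qquad dP_{gh}\propto(1+\theta\mathbf 1_{E_g})(1+\theta\mathbf 1_{E_h})\,dP_0.$$
In each group the odds of $\{Y\ne1\}$ are multiplied by some $\tau\in\{1,1+\theta,(1+\theta)^2\}$. The error rate becomes $\alpha_\tau=\alpha\tau/(1-\alpha+\alpha\tau)\le\alpha+3\theta$. Every group has mass at least $1/(2K)$. So all these laws belong to $\mathcal P(2K,\gamma)$.

**The sizes.** Within a group, let $b_1$ be the inclusion probability of label $1$, and let $b$ be the average inclusion probability of the other labels. Exact coverage means $(1-\alpha_\tau)b_1+\alpha_\tau b=1-\alpha$. The size is $b_1+(L-1)b$. Since $1-\alpha_\tau>1/L$, it is smallest at $b_1=1$. The threshold $q_g$ attains this minimum, so
$$\lambda_g=1+(L-1)(1-\alpha)(1-1/\tau).$$
Let $\Delta=(L-1)(1-\alpha)\theta/(1+\theta)$. Then $\lambda(P_g)\ge1+\Delta$. Moreover, $\max_g\lambda_g$ equals $1$ under $P_0$ and is at most $1+2\Delta$ under each $P_{gh}$.

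Group $K$ is never tilted, and its coverage equation gives $\lambda(P)-1=(L-\frac1{1-\alpha})b$. Hence a single nonnegative function $V$ of the calibration sample satisfies $\lambda(P)-1=\mathbb E_PV$ for all these laws.

**Change of measure.** Let $\ell_g=dP_g^n/dP_0^n$, and let $\bar\ell$ be their average over $g<K$. Then $\ell_g\ell_h=c_{gh}\,dP_{gh}^n/dP_0^n$. With $p=\alpha/K$,
$$c_{gh}=\Big(\frac{1+2\theta p+\theta^2p\,\mathbf 1\{g=h\}}{(1+\theta p)^2}\Big)^n.$$
Thus $c_{gh}\le1$ for $g\ne h$, and $c_{gg}\le e^{n\theta^2p}\le K$. The average of the $c_{gh}$ is at most $2$. By Cauchy–Schwarz,
$$\Delta^2\le(\mathbb E_0[V\bar\ell])^2\le\mathbb E_0[V]\,\mathbb E_0[V\bar\ell^2]\le2\{\lambda(P_0)-1\}\max_{g,h}\{\lambda(P_{gh})-1\}.\tag{11}$$
If $\rho$ is the largest excess size over these laws, then $\Delta^2\le2\rho(2\Delta+\rho)$. Hence $\rho\ge\Delta/5\ge(1-\alpha)L\theta/20$. ∎

Inequality (11) also shows that the sampling term in (3) is sharp. The rule $\phi_0=\mathbf 1\{y=1\}$ with $\lambda_0=1$ has disparity zero under $P_0$ and at most $3\theta$ under $P_{gh}$. Any replacement $\varepsilon'$ for $\varepsilon_n$ must therefore satisfy $\Delta^2\le2L^2\Lambda_1^2\varepsilon'(3\theta+\varepsilon')$.

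### Proof of Proposition 1

Let $\mathsf U_j$ be the uniform law on sets of size $j$. For $0<j<L$, let $\mathsf U_j^+$ and $\mathsf U_j^-$ be this law conditioned on containing and on omitting $\hat y(x)$. The signed measure $\mathsf V_j=(1-1/L)(\mathsf U_j^+-\mathsf U_j^-)$ has total mass zero and assigns mass $s_1(x,y)$ to $\{y\in\mathcal C\}$.

Replace the trivial rule by
$$\pi_\varnothing=\frac{2a}{L+1}\sum_{j=0}^L\mathsf U_j+(1-\alpha-a)\mathsf U_L+(\alpha-a)\mathsf U_0.$$
It has coverage $1-\alpha$, and its size–coverage law $\nu_\varnothing$ does not depend on $(x,y)$. It gives each set mass at least $2a4^{-L}$. The measures $|\mathsf V_j|$ and $|\mathsf U_j-\mathsf U_0|$ are at most $(L^2/a)\pi_\varnothing$.

In the proof of Theorem 1, use the errors
$$e_{2j}=\pi_0(|\mathcal C|=j\mid x)-\nu(j,0)-\nu(j,1)\qquad(1\le j\le L),$$
$$e_{1j}=\pi_0(|\mathcal C|=j,\ y\in\mathcal C\mid x)-\nu(j,1)-(j/L)e_{2j}\qquad(1\le j<L).$$
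Let $r$ sum over all of them. Take $\Lambda=2\Gamma L^2/a$, $\eta=\min\{1/n,a4^{-L}\}$, $\tau=8L\Lambda B/m$ and $\zeta=13L\Lambda\tau$. The same argument gives (8) for the sum of the norms of all the vectors $\xi_{1j},\xi_{2j}$. The scalars $T_1,T_2$ do not depend on $\xi$, so they serve every $j$. Define
$$\hat\pi=(1-p)\pi_\varnothing+p\pi_0-\beta\Big\{T_2\sum_jh^1_{\xi_{1j}}\mathsf V_j+T_1\sum_jh^2_{\xi_{2j}}(\mathsf U_j-\mathsf U_0)\Big\}.$$

The correction has total mass zero and absolute value at most $\frac12(1-\beta\bar c)\pi_\varnothing$. Also $\eta\pi_0\le\pi_\varnothing/2$. Hence $\hat\pi$ is a probability law for either sign of $p$.

Lemma 3(a) cancels every error, so conditionally on the pilot each group has the law $\bar p\nu+(1-\bar p)\nu_\varnothing$. The total variation distance to $\pi_0$ is at most $2(1-p)$. The bound on $1-\bar p$ and the required sample size increase only by fixed powers of $L$. ∎

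### Proof of Proposition 2

**The pilot.** Accept when $\hat H_2\succeq\frac d{2B}I$ and $\hat H_1\succeq\frac{\gamma d}{2B}I$. Since $|\Phi|^2\le d$, this gives $|v_j|^2\le R$, $d\le2B$ and $\|f\|_\infty^2\le2BP_{m_0}f^2$. The last inequality implies $\|f\|_\infty\le2BN(f)$. The argument of Appendix A.3 again shows that the pilot is good with probability at least $1-1/n$.

**A replacement for Lemma 1.** On a block of $m\ge CR^2\log(2n)$ points, put
$$c_i=\mathrm{clip}\Big(2-8\Big\|\frac1m\sum_{l\ne i}(I-M_l)\Big\|\Big),\qquad\Theta=\frac1m\sum_ic_i(I-M_i).$$
Each $c_i$ is within $8(R+1)/m$ of its full-block version. Hence $\|\Theta\|\le\frac14+8(R+1)^2/m\le\frac12$ on every block. Also $\mathbb E\Theta=\mathbb E[\bar c](I-\mathbb EM)$.

With $k$ as in Lemma 1, use $k$ independent blocks to form
$$D=\bar c_1\cdots\bar c_kI-\Theta_1\cdots\Theta_k,\qquad Q=\sum_{j=0}^{k-1}\Theta_1\cdots\Theta_j\,\bar c_{j+1}\cdots\bar c_k.$$
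Then $\mathbb EM\,\mathbb EQ=\mathbb ED$ and $\|Q\|\le2$. Let $\tilde D$ take its $d$ rows from $d$ further independent copies of $D$. Set
$$t=\frac{\det\tilde D}{1+\eta},\qquad U=\frac{Q\operatorname{adj}\tilde D}{1+\eta}.$$
Determinants and cofactors are multilinear in the rows, so $\mathbb EM\,\mathbb EU=\mathbb E[t]I$.

Row $j$ of $\tilde D$ is within $2^{-k}$ of the $j$th unit vector times a number in $[0,1]$. By multilinearity and Hadamard's inequality, $\det\tilde D$ is within $(1+2^{-k})^d-1\le\eta$ of the product of these numbers. Every cofactor has absolute value at most $1+\eta$. Thus $-\eta\le t\le1$ and $\|U\|\le2d$. For a good pilot, matrix Bernstein shows that all the $c_i$ equal one with probability at least $1-\eta$. Hence $\mathbb Et\ge1-3\eta$.

**The rule.** Take $T=t$ and $h_\xi=v^\top U\hat H^{-1/2}\xi$. These satisfy conclusions (a)–(c) of Lemma 3 with $\Gamma=2dR$, using $(d+1)km$ points.

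In the proof of Theorem 1, omit the term containing $\omega$ from $c(\mathcal I)$, use the bound $\omega\le2B$, and take $\zeta=7B\Lambda\tau$. Inequality (8) and the rest of the proof carry over, with losses polynomial in $B/\gamma$. The norm $\|\cdot\|_*$ is the value of a linear program, and every other step is a matrix computation of polynomial size. ∎
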